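# Bayes' Theorem for Choquet Capacities in a Fixed Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a weakly compact class of priors that is closed under majorization, Wasserman and Kadane showed that their Choquet bound on posterior probabilities is sharp for all likelihoods only if the class is 2-alternating. We show that this necessity is lost in standard models. On any open or closed convex subset of $\mathbb R^k$ with interior points, there is such a class for which the bound is sharp for every bounded quasi-concave likelihood, although for another likelihood it exceeds $1-\varepsilon$ where the true value is below $\varepsilon$. For compact convex parameter spaces, and classes that give nonempty open sets positive lower probability, we find the necessary and sufficient condition for sharpness at all continuous, positive, quasi-concave likelihoods. On an infinite Polish space, an exponential family can force 2-alternation only if its natural statistic has dimension at least three, and a curved family of dimension three does so. On $n$ points, the least number of positive likelihoods that force it has order $n^2$.

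*Key words and phrases.* 2-alternating capacities, posterior bounds, unimodal likelihoods, exponential families.

## 1. Introduction

Wasserman and Kadane (1990), following Walley (1981) and Wasserman (1990), bounded the upper posterior probability of a set by a ratio of Choquet integrals. Under their regularity conditions, the bound is sharp for every set and every bounded likelihood exactly when the upper prior probability is 2-alternating. The extension to sets of likelihoods by Caprio, Sale, Hüllermeier and Lee (2023) also uses 2-alternation to obtain equality.

The necessity proof uses likelihoods that are indicator functions of arbitrary sets. A statistician has one model and meets only the likelihoods that it produces. We ask how far the quantifier "every likelihood" can be weakened.

It cannot be weakened to the likelihoods of any log-concave model on a convex Euclidean domain, even if all sample sizes are allowed. Sharpness for all such models at once is compatible with an error close to 1 for another likelihood (Theorem 1). On compact convex domains we identify the weaker property that takes the place of 2-alternation, with a positivity assumption for its necessity (Theorem 2). We then determine how rich a model must be to restore the characterization. Among exponential families on an infinite space, the least possible dimension is three (Theorem 3). For positive likelihoods on a finite space we give an exact criterion, which requires quadratically many likelihoods (Theorem 4).

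The theorems and their proofs are in Section 2. Section 3 treats particular models, and Section 4 relates the results to earlier work on set functions.

## 2. Main results

Let $\Theta$ be a Polish space with metric $d$. All sets whose probabilities are taken are Borel, and $F^\delta=\{\theta: d(\theta,F)\le\delta\}$. By a *class* we mean a nonempty set $\mathscr P$ of probability measures whose upper probability $v(A)=\sup_{P\in\mathscr P}P(A)$ has two properties:

- Every probability measure $P\le v$ belongs to $\mathscr P$ (*m-closure*).
- $v(F_n)\downarrow v(F)$ for closed sets $F_n\downarrow F$.

These are the conditions of Wasserman and Kadane, and they make $\mathscr P$ weakly compact. As a supremum of measures, $v$ is continuous along increasing sequences and inner regular with respect to compact sets. Put $u(A)=1-v(A^c)$. The class is *2-alternating* if

$$v(A\cup B)+v(A\cap B)\le v(A)+v(B)\tag{1}$$

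for all $A,B$. Equivalently, $u$ is *supermodular*, meaning that it satisfies the reverse inequality.

A *likelihood* is a bounded Borel function $L\ge0$. Write $L_A=L1_A$ and $D_t=\{L\le t\}$. The relevant Choquet integrals are

$$\overline C(L_A)=\int_0^\infty v(A\setminus D_t)\,dt,\qquad \underline C(L_{A^c})=\int_0^\infty\{1-v(A\cup D_t)\}\,dt.\tag{2}$$

With $P$ in place of $v$, the same formulas give the expectations $P(L_A)$ and $P(L_{A^c})$. The Wasserman–Kadane bound is

$$\overline P_L(A):=\sup_{P\in\mathscr P,\ P(L)>0}\frac{P(L_A)}{P(L)}\ \le\ U_L(A):=\frac{\overline C(L_A)}{\overline C(L_A)+\underline C(L_{A^c})}.\tag{3}$$

The bound is *sharp for* $L$ if equality holds for every $A$ at which $U_L(A)$ is defined. Both inequalities in their theorem are then equalities. A family $\mathscr L$ of likelihoods is *decisive* if every class for which the bound is sharp for all $L\in\mathscr L$ is 2-alternating.

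A function on a convex set is *quasi-concave* if all sets $\{L\ge t\}$ are convex. A function on a linearly ordered set has *two valleys* if there are $\theta_1<\dots<\theta_5$ with

$$\min\{L(\theta_1),L(\theta_3),L(\theta_5)\}>\max\{L(\theta_2),L(\theta_4)\}.$$

**THEOREM 1.** *Let $\Theta\subset\mathbb R^k$ be an open or closed convex set with nonempty interior, and let $\varepsilon>0$. There is a class of priors with uniformly bounded Lebesgue densities that is not 2-alternating and has the following properties.*

(a) *The bound is sharp for every quasi-concave likelihood. If $k=1$, it is sharp for every likelihood that does not have two valleys.*

(b) *For some set $A$ and some positive likelihood $L^*$ with finitely many values,*

$$\overline P_{L^*}(A)<\varepsilon\quad\text{and}\quad U_{L^*}(A)>1-\varepsilon.\tag{4}$$

**THEOREM 2.** *Let $\Theta\subset\mathbb R^k$ be compact and convex. For a class $\mathscr P$, consider the following statements.*

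(i) *Inequality* (1) *holds whenever some closed convex set $I\subset\Theta$ is disjoint from $A\triangle B$ and contains either $A\cap B$ or $(A\cup B)^c$.*

(ii) *The bound is sharp for every continuous, positive, quasi-concave likelihood.*

(iii) *The bound is sharp for every continuous, positive, log-concave likelihood.*

*Then* (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). *If $u(G)>0$ for every nonempty relatively open $G$, the three statements are equivalent. If in addition $k=1$, they are equivalent to sharpness for the likelihoods of one observation from $N(\theta,1)$.*

**THEOREM 3.** *Let $\Theta$ be an infinite Polish space.*

(a) *Fix real functions $\eta_1,\eta_2,\psi$ on $\Theta$, and let $\mathscr L$ consist of likelihoods of the form $c\exp(y_1\eta_1+y_2\eta_2-n\psi)$, with $c>0$ and $y_1,y_2,n$ real. Then $\mathscr L$ is not decisive. Indeed, for each $\varepsilon>0$ some class supported on a finite set makes the bound sharp throughout $\mathscr L$ and satisfies* (4).

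(b) *There is a bounded, one-to-one Borel map $\eta:\Theta\to\mathbb R^3$ such that the likelihoods of one normal observation with mean $\eta(\theta)$ and identity covariance are decisive. If $\Theta$ is a compact interval, $\eta$ can be a polynomial map.*

**THEOREM 4.** *Let $\Theta$ have $n\ge4$ points. A family $\mathscr L$ of positive likelihoods is decisive if and only if, for every ordered partition $(S,T,\{i,j\})$ of $\Theta$ with $S,T$ nonempty and $i\ne j$, some $L\in\mathscr L$ satisfies*

$$\min_TL>\max\{L(i),L(j)\}\tag{5}$$

*or*

$$\min_SL>\max\{L(i),L(j)\}\quad\text{and}\quad\min_TL>\min\{L(i),L(j)\}.\tag{6}$$

*The least size $N(n)$ of such a family satisfies*

$$\frac{1-2^{3-n}}5\binom n2\ \le\ N(n)\ \le\ \left\lceil\frac12\binom n2\right\rceil .$$

The proofs rest on five lemmas. Let $\mathscr C(A,L)$ be the chain consisting of all sets $A\setminus D_t$ and $A\cup D_t$, $t\ge0$. Call a pair $E\subset F$ *tight* if $P_n(E)\to v(E)$ and $P_n(F)\to v(F)$ along one sequence in $\mathscr P$. For a tight pair,

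$$v(E)+v(F)\le v(A)+v(B)\quad\text{whenever }E\subset A\cap B\text{ and }F\subset A\cup B,\tag{7}$$

because $P_n(E)+P_n(F)\le P_n(A)+P_n(B)$.

**LEMMA 1.** (a) *If some $P\in\mathscr P$ equals $v$ on $\mathscr C(A,L)$, then* (3) *is an equality whenever $U_L(A)$ is defined.*

*For the remaining parts, suppose that $\inf L>0$ and that the bound is sharp for $L$.*

(b) *If $0<v(A)<1$, there is a sequence $P_n\in\mathscr P$ that converges to $v$ at both $A\setminus D_t$ and $A\cup D_t$, for almost every $t$.*

(c) *For every $A$ and almost every $t$, the pair $(A,A\cup D_t)$ is tight. So is $(A\setminus D_t,A)$, provided that $v(A)<1$ or $A=\Theta$.*

PROOF. Part (a) follows from (2).

In (b), both integrals in (2) are positive. Choose $P_n$ so that $P_n(L_A)/P_n(L_{A^c})$ tends to their ratio. The numerator is at most $\overline C(L_A)$ and the denominator is at least $\underline C(L_{A^c})$, so each converges to its bound. Thus the nonnegative functions $(v-P_n)(A\setminus D_t)$ and $(v-P_n)(A\cup D_t)$ tend to 0 in $L^1(dt)$. Pass to an almost everywhere convergent subsequence.

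Since $D_t=\varnothing$ for small $t$, part (b) gives (c) when $0<v(A)<1$. The other cases follow because a pair $E\subset F$ is automatically tight if $v(E)\in\{0,1\}$ or $F=\Theta$. □

The next lemma is classical; see Shapley (1971) and Delbaen (1974).

**LEMMA 2.** *Let $w$ be increasing and supermodular, with $w(\varnothing)=0$ and $w(\Theta)=1$. Suppose that $1-w(B^c)\le\nu(B)$ for all $B$, where $\nu$ is a finite measure. For every chain of sets, some probability measure $P\ge w$ equals $w$ on the chain.*

PROOF. On a finite field, Shapley's theorem says that the increments of $w$ along any maximal chain define a probability that is at least $w$. Apply this to each finite subfield, using a maximal chain through the given sets that lie in it, and extend the resulting probability by point masses. A setwise cluster point of this net is finitely additive, is at least $w$ and equals $w$ on the given chain. It is at most $\nu$, and hence countably additive. □

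The third lemma contains the main construction. Take disjoint sets $S_1,\dots,S_a$, $T_1,\dots,T_a$ and $M_1,\dots,M_m$, with $a\ge1$ and $m\ge2$. We call them *cells*, and let them carry probability measures $\sigma_i$, $\tau_i$ and $\mu_i$, respectively. A likelihood $L$ is *masked* if there is a number $r$ such that

- $L\le r$ throughout some $S$-cell and throughout some $T$-cell, and
- $L\ge r$ throughout all but at most one of the $M$-cells.

**LEMMA 3.** *There is a class, not 2-alternating, with the following properties. Its members are bounded by a fixed multiple of the sum of the cell measures. For every masked $L$ and every $A$, one member equals $v$ on $\mathscr C(A,L)$. Finally, for some $A$ and some positive $L^*$ with finitely many values,*

$$\overline P_{L^*}(A)\le\frac1{1+\sqrt m},\qquad U_{L^*}(A)=\frac{\sqrt m}{1+\sqrt m}.$$

PROOF. Define set functions, with products taken setwise, by

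$$\sigma=\sum\sigma_i,\quad \mu=\sum\mu_i,\quad \tau=\prod\tau_i,\quad \rho=\prod(1-\sigma_i),\quad g=1-\prod(1-\mu_i).$$

With $Z=a(m+1)$, put

$$u=Z^{-1}\tau\,\{\sigma(1+\mu)+\rho g\},\qquad\mathscr P=\{P:P\ge u\}.$$

The function $u$ is a polynomial in finitely many probability measures, and $u(\Theta)=1$. So it is continuous along monotone sequences, and $1-u(B^c)\le\nu(B)$ for a multiple $\nu$ of their sum.

Fix $A$ and a masked $L$, and let $C_0=A^c$. Number the cells so that $L\ge r$ on $M_2\cup\dots\cup M_m$. We find a supermodular $w\ge u$ that equals $u$ at all the sets $C_0\setminus D_t$ and $C_0\cup D_t$, which are the complements of the members of $\mathscr C(A,L)$.

Let $c=1-\prod_{i\ge2}\{1-\mu_i(C_0)\}$ and

$$\ell(C)=c+(1-c)\mu_1(C)+\sum_{i\ge2}\mu_i(C\setminus C_0).$$

The partial derivatives of $1-\prod(1-x_i)$ lie in $[0,1]$ on the unit cube. Hence $\ell\ge g$, with equality at every set that agrees with $C_0$ on $M_2\cup\dots\cup M_m$. Replacing $g$ by $\ell$ in the definition of $u$ gives

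$$w=Z^{-1}\tau\,\{\sigma(1+\mu-\ell)+(\sigma+\rho)\ell\}\ \ge\ u .$$

A product of nonnegative supermodular functions is supermodular if all the factors increase or all decrease. Therefore $\tau$ and $\rho$ are supermodular. The function $\sigma+\rho$ is increasing, as one sees by differentiating in each $\sigma_i$. Each of $\ell$ and $1+\mu-\ell$ is a nonnegative constant plus a measure. It follows that $w$ is increasing and supermodular. Also $w(\varnothing)=0$ and $w(\Theta)=1$.

Now $w-u=Z^{-1}\tau\rho(\ell-g)$. If $t<r$, then $D_t$ misses $M_2,\dots,M_m$, so $\ell=g$ at both $C_0\setminus D_t$ and $C_0\cup D_t$. If $t\ge r$, then $\tau(C_0\setminus D_t)=0$ and $\rho(C_0\cup D_t)=0$. Thus $w=u$ on the whole chain, and Lemma 2 gives $P\in\mathscr P$ that equals $u$ there.

The constant likelihood 1 is masked, and its chain contains $C_0$. So $u$ is the lower probability of $\mathscr P$, and $\mathscr P$ is a class with the first two properties.

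Write $S=\bigcup S_i$ and $T=\bigcup T_i$. Then

$$u(T)=0,\qquad u(T\cup M_i)=u(T\cup M_1\cup M_2)=u(S^c)=1/Z,$$

so $u$ is not supermodular. Take $A=S$, and let $L^*$ equal $\sqrt m/(Z-1)$ on $S$, $m$ on $T$ and 1 elsewhere. Then $\overline C(L^*_A)=\sqrt m/Z$ and $\underline C(L^*_{A^c})=1/Z$. On the other hand, every $P\in\mathscr P$ has

$$P(L^*_{A^c})\ge\sum_iP(T\cup M_i)\ge m/Z.$$

The last assertion follows. □

The fourth lemma is a form of the familiar dentability argument for convex sets.

**LEMMA 4.** *Let $K\subset F$ be compact convex subsets of $\mathbb R^k$, possibly empty. Let $G\supset K$ be open and let $\delta>0$. There are compact convex sets $F=F_0\supset\dots\supset F_N$ such that $K\subset F_N\subset G$ and each $F_{j-1}\setminus F_j$ has diameter at most $\delta$.*

PROOF. A *cut* removes from a set its intersection with an open half-space that misses $K$, provided that this intersection has diameter at most $\delta$. Let $\mathscr F$ be the family of sets obtained from $F$ by finitely many cuts. A cut allowed for a set is allowed for its subsets, so $\mathscr F$ is closed under finite intersections. By compactness, every open set containing $F_*=\bigcap\mathscr F$ contains a member of $\mathscr F$. It suffices to prove that $F_*=K$.

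A compact convex set is the closed convex hull of its exposed points [Rockafellar (1970), Theorem 18.7]. So if $F_*\neq K$, some nonzero linear function $f$ has its unique maximum over $F_*$ at a point $x\notin K$. Let $V$ be the open ball of radius $\delta/2$ about $x$. For $c$ slightly below $f(x)$, the set $\{f\ge c\}$ misses $K$ and meets $F_*$ only inside $V$. Some member of $\mathscr F$ therefore lies in $V\cup\{f<c\}$. Removing $\{f>c\}$ from it is a cut that deletes $x$, contradicting $x\in F_*$. □

For the last lemma, call a pair of sets $(I,J)$ *good* if

$$v(E)+v(E\cup I\cup J)\le v(E\cup I)+v(E\cup J)\quad\text{for every }E.$$

**LEMMA 5.** *Suppose that the bound is sharp for each $L\in\mathscr L$ and that each has $\inf L>0$.*

(a) *If $\sup_{I\cup J}L<\inf_{(I\cup J)^c}L$ for some $L\in\mathscr L$, then $(I,J)$ is good.*

(b) *Let $I,J$ be closed. If for every $\delta>0$ some $L\in\mathscr L$ has $\sup_{I\cup J}L<\inf_{(I^\delta\cup J^\delta)^c}L$, then $(I,J)$ is good.*

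(c) *Suppose that, for all disjoint compact $K_1,K_2$ and all $\delta>0$, there are finite covers $\{I_p\}$ of $K_1$ by subsets of $K_1^\delta$ and $\{J_q\}$ of $K_2$ by subsets of $K_2^\delta$, with every $(I_p,J_q)$ good. Then the class is 2-alternating.*

PROOF. For (a), use Lemma 1(c) to choose $t$ in the gap so that $(E,E\cup D_t)$ is tight, and apply (7).

In (b) the same argument gives

$$v(E)+v(E\cup I\cup J)\le v(E\cup I^\delta)+v(E\cup J^\delta).$$

Let $\delta\downarrow0$ when $E$ is compact, and approximate a general $E$ from inside.

For (c), goodness says that the increment of $v$ due to $J$ does not increase when $I$ is added to the base set. It is therefore preserved by finite unions in either argument. Let $F_1,F_2$ be compact. Put $E=F_1^\delta\cap F_2^\delta$, let $K_1=\{\theta\in F_1:d(\theta,F_2)\ge\delta\}$ and define $K_2$ symmetrically. With $I$ and $J$ the unions of the two covers,

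$$v(F_1\cap F_2)+v(F_1\cup F_2)\le v(E)+v(E\cup I\cup J)\le v(F_1^\delta)+v(F_2^\delta).$$

Letting $\delta\downarrow0$ proves (1) for compact sets. For general $A,B$, take priors that nearly attain $v(A\cap B)$ and $v(A\cup B)$, and approximate $A$ and $B$ by compact subsets under both. □

**PROOF OF THEOREM 1.** Choose $m\ge2$ with $1/(1+\sqrt m)<\varepsilon$, and use small balls with uniform distributions as cells. By Lemmas 1(a) and 3, it suffices to place them so that the likelihoods in (a) are masked.

For $k=1$, arrange the cells from left to right in the pattern

$$S,T,M,\ S,T,M,\ \dots,\ S,T,M,\ S,T.\tag{8}$$

Let $r$ be the second smallest, with multiplicity, of the numbers $\inf_{M_i}L$. Suppose that every $S$-cell contains a point where $L>r$, and choose one in each. Two $M$-cells contain points where $L$ is smaller than at all the chosen points. There are $S$-cells before, between and after these two, so $L$ has two valleys. The same argument applies to the $T$-cells. Hence every likelihood without two valleys, and in particular every quasi-concave one, is masked.

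For $k\ge2$, we may assume that $\Theta$ contains the ball of radius 2 about 0. Let $\delta=1/(3\sqrt k)$. Put the $M$-cells in the $\delta$-ball about 0. Put one $S$-cell and one $T$-cell in the $\delta$-ball about each of the points $\pm e_1,\dots,\pm e_k$.

Let $L$ be quasi-concave, and let $r$ be its infimum over the $M$-cells. For $r'>r$, the convex set $\{L\ge r'\}$ omits a point of norm at most $\delta$. It therefore lies in $\{h\cdot\theta\le\delta\}$ for some unit vector $h$. One of the points $\pm e_l$ has inner product at least $3\delta$ with $h$, so $L<r'$ on its $\delta$-ball. There are finitely many balls, so one of them serves for a sequence $r'\downarrow r$. On that ball $L\le r$, and $L$ is masked. □

**PROOF OF THEOREM 2.** Assume (i), let $L$ be as in (ii) and fix a positive integer $n$. Starting from $F_0=\Theta$, apply Lemma 4 repeatedly with $\delta=1/n$ to obtain decreasing compact convex sets $F_r$ with

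$$\{L\ge(r+1)/n\}\subset F_r\subset\{L>r/n\}.$$

They are eventually empty, and $L'=n^{-1}\sum_{r\ge1}1_{F_r}$ satisfies $L-2/n\le L'\le L$. List these sets and all the intermediate ones as $\varnothing=I_0\subset\dots\subset I_N=\Theta$. Each piece $E_j=I_j\setminus I_{j-1}$ has diameter at most $1/n$.

First let $A$ be closed. Define

$$a_j=v(A\cap I_j)-v(A\cap I_{j-1}),\qquad b_j=v(A\cup I_{j-1}^c)-v(A\cup I_j^c).$$

Let $Q_n$ put mass $a_j$ at a point of $E_j\cap A$ and mass $b_j$ at a point of $E_j\setminus A$. If either set is empty, its mass is zero. Then $Q_n$ is a probability measure that equals $v$ at every $A\cap I_j$ and every $A\cup I_j^c$. Applying (2) to $L'$ gives

$$Q_n(L_A)\ge\overline C(L_A)-2/n,\qquad Q_n(L_{A^c})\le\underline C(L_{A^c})+2/n.\tag{9}$$

We claim that $Q_n(B)\le v(B)$ for every union $B$ of pieces. Put $H_j=(A\cap I_j)\cup(B\setminus I_j)$, so that $H_0=B$ and $H_N=A$.

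- Suppose that $E_j$ misses $B$. The sets $H_{j-1}$ and $A\cap I_j$ agree on $I_{j-1}$. Their intersection is $A\cap I_{j-1}$ and their union is $H_j$. By (i), $v(H_j)-v(H_{j-1})\le a_j$.
- Suppose that $E_j\subset B$. The sets $H_{j-1}$ and $A\cup I_j^c$ agree on $I_{j-1}$. Their union is $A\cup I_{j-1}^c$ and their intersection is $H_j$. By (i), $v(H_j)-v(H_{j-1})\le-b_j$.

Summing over $j$ proves the claim, since

$$v(A)-v(B)\le Q_n(A\setminus B)-Q_n(B\setminus A)=v(A)-Q_n(B).$$

For closed $F$ and $n\ge1/\delta$, the claim gives $Q_n(F^\delta)\le v(F^{2\delta})$. Any weak subsequential limit $P$ therefore has $P(F)\le v(F^{2\delta})$ for all $\delta>0$. Thus $P\le v$ on closed sets, hence on all sets, and $P\in\mathscr P$. The function $L_A$ is upper semicontinuous and $L_{A^c}$ is lower semicontinuous. By (9), $P$ attains both Choquet integrals, so (3) is an equality at $A$.

For general $A$, choose increasing compact sets $K_n\subset A$ such that

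$$v(K_n\setminus D_t)\to v(A\setminus D_t),\qquad v(K_n\cup D_t)\to v(A\cup D_t)$$

for all rational $t$. By monotonicity in $t$, these limits hold for almost every $t$. The denominators in (3) are at least $\min L$, so $\overline P_L(A)\ge U_L(K_n)\to U_L(A)$. This proves (ii), which clearly implies (iii).

Now assume (iii) and the positivity condition, and take $A,B,I$ as in (i). If $I$ is empty, then $A\cap B=\varnothing$ or $A\cup B=\Theta$, and (7) gives (1). Otherwise use the log-concave likelihood $L=\exp\{-d(\cdot,I)\}$. Its sets $D_t$ include all sets $\{d(\cdot,I)\ge\delta\}$.

Suppose that $I\supset(A\cup B)^c$, and put $E=A\cap B$. Then $E\cup I^c=A\cup B$. By Lemma 1(c) and (7), for almost every $\delta>0$,

$$v(E)+v\bigl(E\cup\{d(\cdot,I)\ge\delta\}\bigr)\le v(A)+v(B).$$

Letting $\delta\downarrow0$ gives (1).

Suppose instead that $I\supset A\cap B$. Take compact sets $K_0\subset K$ with $K_0\subset A\cap B$ and $K\subset A\cup B$. By positivity, $v(K)<1$ or $K=\Theta$. Lemma 1(c) gives $P_n\in\mathscr P$ with

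$$P_n(K\cap I^{1/n})\ge v(K_0)-1/n,\qquad P_n(K)\ge v(K)-1/n.$$

A weak subsequential limit $P\in\mathscr P$ has $P(K\cap I)\ge v(K_0)$ and $P(K)\ge v(K)$. Since $K\cap I\subset A\cap B$,

$$v(K_0)+v(K)\le P(A)+P(B)\le v(A)+v(B).$$

Inner regularity gives (1).

When $k=1$, the normal likelihood centered at the midpoint of $I$ has all the sets $\{d(\cdot,I)\ge\delta\}$, $\delta>0$, among its sets $D_t$. It can replace $L$ in this argument. □

**PROOF OF THEOREM 3.** (a) Let $V$ be the linear span of $1,\eta_1,\eta_2,\psi$. Among the infinite sequences of distinct points of $\Theta$, choose one on which the restriction of $V$ has the least dimension $q\le4$. Fix a basis $f_1,\dots,f_q$ for that restriction. Color each increasing $q$-tuple from the sequence by the sign of $\det(f_i(\theta_j))$. Ramsey's theorem gives an infinite subsequence on which the sign is constant. By minimality of $q$, the sign is not zero.

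For any $q+1$ points of this subsequence, taken in order, expansion of a vanishing determinant gives numbers $c_j>0$ with

$$\sum_j(-1)^jc_jf(\theta_j)=0\quad\text{for all }f\in V.$$

So no $f\in V$ alternates strictly in sign on five of its points. Since $\log L$ minus any constant belongs to $V$, no $L\in\mathscr L$ has two valleys along the subsequence. Take its first points as singleton cells in the pattern (8). As in the proof of Theorem 1, every $L\in\mathscr L$ is masked, and Lemma 3 applies.

(b) Consider first the mean curve

$$\gamma(s)=(s,\ s^2+2s^4,\ s^3),\qquad|s|\le s_0.$$

Put $h_0=\gamma_2-|\gamma|^2=s^4-5s^6-4s^8$. Up to additive constants, twice the log-likelihood ranges over $h_0+\operatorname{span}(\gamma_1,\gamma_2,\gamma_3)$ as the observation varies.

Take $z_1<\dots<z_4$ in $[-s_0,s_0]$. Let $\kappa(h)$ be the coefficient of $s^2$ in the cubic that interpolates $h$ at these points. For $j\ge4$, $\kappa(s^j)$ is a homogeneous polynomial of degree $j-2$ in the $z_i$. Hence

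$$c=-\frac{\kappa(h_0)}{1+2\kappa(s^4)}$$

tends to 0 as $s_0\to0$, uniformly in the $z_i$. Fix $s_0$ so small that $c$ is always defined and $h=h_0+2cs^4$ always has a positive fourth derivative on $[-s_0,s_0]$.

Let $f$ be $h$ minus its interpolating cubic. Since $\kappa(h)=-c$, the function $f$ is twice a log-likelihood, up to a constant. By the interpolation error formula, $f$ has the sign of $\prod(s-z_i)$. It is therefore negative exactly on $(z_1,z_2)\cup(z_3,z_4)$. Given two disjoint compact intervals in $(-s_0,s_0)$, we may take the $z_i$ just outside their endpoints. These intervals then satisfy the separation hypothesis of Lemma 5(b).

If $\Theta$ is a compact interval, map it affinely into $(-s_0,s_0)$ and compose with $\gamma$. Parts (b) and (c) of Lemma 5 show that the model is decisive.

For general $\Theta$, take a countable base $(G_n)$ and put

$$s(\theta)=s_0\sum_{n\ge1}3^{-n}1_{G_n}(\theta),\qquad\eta=\gamma\circ s.$$

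The map $s$ is one-to-one. It sends the atoms of the field generated by $G_1,\dots,G_n$ into disjoint compact subintervals of $[0,s_0/2]$. If the bound is sharp for the model, any two distinct atoms therefore form a good pair, by Lemma 5(a).

Given disjoint compact $K_1,K_2$, take $\delta$ small enough that $K_1^\delta$ and $K_2^\delta$ are disjoint. Cover each $K_i$ by finitely many basic sets inside $K_i^\delta$. These are unions of atoms for a common $n$, so Lemma 5(c) applies. □

**PROOF OF THEOREM 4.** On a finite space, (1) follows by telescoping from the inequalities

$$v(S)+v(S\cup\{i,j\})\le v(S\cup\{i\})+v(S\cup\{j\}).\tag{10}$$

Let $T$ be the complement of $S\cup\{i,j\}$. By (7), inequality (10) holds if $(S,T^c)$ is tight. This is automatic if $S$ or $T$ is empty.

Suppose that the bound is sharp for $L$. If $L$ satisfies (5), Lemma 1(c) with $A=S$ shows that $(S,T^c)$ is tight. If $L$ satisfies (6), say with $L(j)\le L(i)$, take $A=S\cup\{i\}$. When $v(A)$ is 0 or 1, (10) follows from subadditivity or monotonicity. Otherwise apply Lemma 1(b), noting that

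$$A\setminus D_t=S\ \text{ for }L(i)\le t<\min_SL,\qquad A\cup D_t=T^c\ \text{ for }L(j)\le t<\min_TL.$$

This proves sufficiency.

Conversely, fix a partition for which no $L\in\mathscr L$ satisfies (5) or (6). Put $M=\{i,j\}$ and $\beta=2^{|T|+1-n}$. Define three set functions:

- $w(C)=2^{|C|-n}$ if $C$ properly contains $T$, and $w(C)=0$ otherwise;
- $u=w$, except that $u(T\cup M)=\beta$;
- $w'=u$, except that $w'(T)=\beta$.

Then $u=\min(w,w')$. Each of $w$ and $w'$ has the form $\beta\,1\{T\subset C\}\,h(C\setminus T)$. For $w$, the function $h$ depends on cardinality through the convex sequence $0,1,2,4,8,\dots$. For $w'$ the sequence is $1,1,2,4,8,\dots$, except that $h(M)$ is lowered to 1. This preserves monotonicity. It can harm only the local supermodular inequalities in which $M$ is the largest or the smallest set, and these read $1+1\ge1+1$ and $1+8\ge4+4$. So $w$ and $w'$ are increasing and supermodular.

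By Lemma 2, on any chain that omits $T$ or omits $T\cup M$, some $P\ge u$ equals $u$. Hence $\{P:P\ge u\}$ is a class with lower probability $u$. It is not 2-alternating, because

$$u(T\cup\{i\})+u(T\cup\{j\})=2\beta>\beta=u(T)+u(T\cup M).$$

Let $L\in\mathscr L$. By Lemma 1(a), it remains to consider sets $A$ for which $\mathscr C(A,L)$ contains both $S$ and $T^c$. The chain also contains $A$, so there are three cases.

1. If $A\subset S$, then $T^c=A\cup D_t$ for some $t$. This gives (5), which is excluded.
2. If $A=S\cup\{i\}$, then $L(i)<\min_SL$ and $L(j)<\min_TL$. This gives (5) when $L(i)\le L(j)$ and (6) otherwise, so it too is excluded. The case $A=S\cup\{j\}$ is symmetric.
3. If $A\supset T^c$, then $u(A^c)=0$. Some prior gives $A$ probability 1, and both sides of (3) equal 1.

Thus $\mathscr L$ is not decisive.

For the lower bound on $N(n)$, fix $L$ and rank the points by increasing likelihood, breaking ties arbitrarily. Consider a pair with ranks $p<q$, and assign the other points to $S$ or $T$ by fair coin tosses. Condition (5) requires the $q-2$ other points of rank below $q$ to lie in $S$. Condition (6) requires them to lie in $T$, and also requires $p=1$. Summed over all pairs, the probability that (5) or (6) holds is at most

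$$1+\sum_{q\ge3}q\,2^{2-q}=5,$$

where the first term accounts for $q=2$. For each pair, $S$ and $T$ are both nonempty with probability $1-2^{3-n}$. The lower bound follows.

For the upper bound, list the pairs so that consecutive pairs overlap:

$$\{1,2\},\dots,\{1,n\},\{2,n\},\dots,\{2,3\},\{3,4\},\dots$$

Group them in twos. For a group $\{i,j\},\{i,l\}$, let $L$ take the values $1,2,3$ at $i,j,l$ and the value 4 elsewhere. The first pair always satisfies (5). The second satisfies (5) if $j\in S$ and (6) if $j\in T$. One more likelihood handles a leftover pair. □

Two remarks complete the section. First, the class in Lemma 3 may be replaced by $(1-\delta)\pi+\delta\mathscr P$, for any prior $\pi$ and $0<\delta<1$. The new set is a class with lower probability $(1-\delta)\pi+\delta u$. It is not 2-alternating, and its upper probability is attained on the same chains. Examples with property (a) of Theorem 1 therefore exist in every total variation neighborhood of every prior. Second, taking $\pi$ with full support on a compact convex set with interior shows that (i) in Theorem 2 is strictly weaker than 2-alternation, even under the positivity assumption.

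## 3. Examples

**EXAMPLE 1. Five ordered points.** Let $\Theta=\{1,\dots,5\}$, $T=\{1,5\}$, $M=\{2,3\}$ and $S=\{4\}$. A unimodal likelihood attains its minimum on $T$, so it satisfies neither (5) nor (6). The proof of Theorem 4 gives the lower probability

$$u(C)=\begin{cases}1/4,&C=\{1,2,3,5\},\\ 2^{|C|-5},&\text{for every other }C\supsetneq\{1,5\},\\ 0,&\text{otherwise.}\end{cases}$$

The bound is sharp for every positive unimodal likelihood. But for $L=(2,1,1,1,2)$ and $A=\{4\}$,

$$\overline P_L(A)=\tfrac35<\tfrac34=U_L(A).$$

Indeed, every prior in the class has $P(L_A)\le3/4$ and $P(L_{A^c})\ge1/2$, and $(1/4,0,0,3/4,0)$ attains both values. On four ordered points $T$ is a singleton, and a likelihood peaked there satisfies (5). So positive unimodal likelihoods are decisive on four points but not on five.

**EXAMPLE 2. Standard models.** Likelihoods in a full exponential family are log-concave in the natural parameter. So are those of logistic and Poisson regression with canonical link, and of the Laplace and logistic location families. On a given parameter space as in Theorem 1, one class makes the bound sharp for every bounded likelihood from all these models, for every design and sample size, and still satisfies (4).

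Theorem 3(a) needs no shape assumption. It applies, for instance, to trinomial sampling in which the three positive cell probabilities are arbitrary measurable functions on an infinite $\Theta$.

**EXAMPLE 3. Cauchy location.** Let $\Theta$ be a nondegenerate compact interval. With at most two Cauchy observations, $1/L$ is a polynomial of degree at most four that tends to infinity at both ends of the real line. Two valleys of $L$ would make $1/L$ cross some level six times. By Theorem 1, these likelihoods are not decisive.

If all sample sizes are allowed, the Cauchy model is decisive, unlike the normal location model. We first show that the constants and the functions $-\log\{1+(y-\theta)^2\}$, $y\in\mathbb R$, generate a dense convex cone in $C(\Theta)$. Otherwise, the Hahn–Banach theorem gives a nonzero signed measure $\lambda$ of total mass 0 such that

$$H(z)=\int\log|z-\theta|\,\lambda(d\theta)\ge0\quad\text{when }\operatorname{Im}z=1.$$

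The function $H$ is harmonic in the upper half-plane and vanishes at infinity. By the minimum principle, $H\ge0$ for $\operatorname{Im}z\ge1$. Let $m_j$ be the first nonzero moment of $\lambda$, so that $j\ge1$. Then

$$H(Re^{i\alpha})=-\frac{m_j\cos j\alpha}{jR^j}+O(R^{-j-1}).$$

This is negative for a suitable $\alpha\in(0,\pi)$ and large $R$, a contradiction.

Now let $I,J$ be disjoint nonempty closed sets. Approximate $d(\cdot,I\cup J)$ uniformly within $\delta/3$ by a constant plus a positive rational combination of the generators. Clearing denominators gives the log-likelihood of a sample that satisfies the inequality in Lemma 5(b). Lemma 5(c) completes the argument.

## 4. Discussion

Huber and Strassen (1973) and Wasserman and Kadane (1990) singled out 2-alternating capacities by showing that a statistical theorem holds in full generality only for them. For Bayes' theorem, that characterization depends on access to likelihoods that can be low in two separate places and high around them. Quasi-concave likelihoods lack this freedom. In the setting of Theorem 2, they enforce exactly the instances of (1) listed in condition (i) and their consequences.

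The closest earlier work concerns set functions on finite sets. Shapley (1971) and Ichiishi (1981) showed that a game is supermodular exactly when all its marginal vectors lie in its core. Van Velzen, Hamers and Norde (2004) characterized the sets of marginal vectors that suffice and found their least size. The criterion in Theorem 4 is a statistical counterpart of their result. Here a single likelihood can produce exponentially many chains, ties make some chains nonmaximal, and equality in (3) carries no information when $v(A)=1$. The last fact accounts for the asymmetry between $S$ and $T$.

Submodularity along one linear order appears in the permutationally convex games of Granot and Huberman (1982) and the weak submodular orders of Udwani (2021). The part of condition (i) that concerns $A\cap B$ is close to Udwani's notion, with convex sets in place of initial segments. The telescoping step in the proof of Theorem 2 is of the kind used in that literature. In Theorem 3, the Ramsey argument is the standard way to extract an alternating point configuration, and the curve $\gamma$ adapts the neighborliness of the four-dimensional moment curve; see Gale (1963).

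Two quantitative questions remain. We have not determined the least dimension in Theorem 3 when $\Theta$ is a cube of dimension at least two and $\eta$ must be continuous. Also, Theorem 4 places $N(n)/n^2$ asymptotically between $1/10$ and $1/4$, but does not identify a limit.
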